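# Joint Recovery of Communities and Their Features: A Short Proof and a Corrected Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yoon, Lee and Suh stated a sharp threshold for recovering $K$ communities and their binary features from a stochastic block model with noisy, partially observed node features. We give a short, self-contained derivation of the sharp threshold. It proves the achievability half of their theorem in full. It also shows that their converse, as stated, is false for communities of unequal sizes: a Hellinger exponent must be replaced by a Chernoff exponent. We prove the corrected converse for all valid parameters. Their original statement follows for constraint spaces that allow community sizes to be balanced.**

***Index Terms*—Exact recovery, Stochastic Block Model, Matrix completion, Chernoff information, Maximum likelihood**

## I. Introduction

The members of a community tend both to link to one another and to share preferences. Given a social graph and a few ratings, one may therefore try to learn the communities and their preferences together. Yoon, Lee and Suh [1] asked when this can be done without a single error.

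Their model has $n$ nodes, an assignment $C:[n]\to[K]$, and a feature vector $u_k\in\{-1,1\}^m$ for each community $k$. The following observations are made independently.

- Each *pair* of nodes is an edge with probability $\alpha$ if its nodes share a community, and with probability $\beta$ otherwise.
- Each *entry* $(i,j)\in[n]\times[m]$ shows $u_{C(i)}(j)$ with probability $p(1-\theta)$, its negative with probability $p\theta$, and $0$ otherwise.

The main theorem of [1] says that an open set of targets is solvable if and only if an explicit quantity $\boldsymbol\Lambda$ is at least $1$ throughout it. **This cannot be proved as printed, because its "only if" half is false** (Proposition 1). We prove the same equivalence, in the same generality, for a quantity $\boldsymbol\Delta\ge\boldsymbol\Lambda$. The "if" half of [1] follows at once. So does its "only if" half when the critical communities have asymptotically equal sizes.

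The proof rests on two ideas. First, a maximum likelihood (ML) estimate cannot be improved by correcting any one of its errors. We multiply these inequalities, each raised to its own power, and apply Markov's inequality. Second, in the converse, revealing a few labels turns the problem into exactly independent binary tests. Both arguments handle nodes and feature bits together.

Sec. II sets up the problem, and Sec. III contains the whole proof. Sec. IV compares $\boldsymbol\Delta$ with $\boldsymbol\Lambda$, and Sec. V concludes.

### A. Related works

Ahn et al. [2] treated two equal communities. Extensions include [1], [3] and [4], and the multi-cluster statement in [3] uses the same averaged community size as [1]. The proof in [1] splits the candidates into three classes by their overlaps with the truth. It needs upper and lower tail estimates, a continuity argument, and two constructions of a more likely candidate. Most details are deferred to a supplement. We keep its idea of first discarding distant candidates, and its use of openness at the boundary.

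For the graph alone, the Chernoff form of the threshold is due to Abbe and Sandon [5]. Hajek, Wu and Xu [6] obtained it independently for two communities, and showed that equal sizes are the hardest case. Chernoff thresholds with node attributes appear in [7], [8], where only the communities are to be recovered. Existing routes to such thresholds include refinement of an initial clustering [5], [9] and large deviation analysis of the likelihood [7], [10]. Our proof needs no initial clustering algorithm, sample splitting, concentration of edge counts, or second moment count of bad nodes.

Several ingredients of our converse are known. Lemma 3 is the tilting argument of Shannon, Gallager and Berlekamp [11]. Priors on a hypercube go back to Assouad [12], and the restriction to $n/\mathrm{polylog}(n)$ nodes is from Abbe, Bandeira and Hall [13]. Splitting a block model into informative edges and pure noise is used, for example, in [14]. We have not seen the weighted product (6) used for this purpose before. No result from these papers is needed in the proofs.

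### B. Notations

- $K\ge2$ is fixed, and $[t]:=\{0,\dots,t-1\}$.
- A *target* is a pair $X=(C,u)$. We write $C_k:=C^{-1}(k)$, $c_k:=|C_k|$, and $d_{k,l}$ for the Hamming distance between $u_k$ and $u_l$. A superscript indicates the target when needed.
- $P_X$ is the law of the observations under $X$. It also denotes the likelihood of $X$.
- $I_s:=(\sqrt\alpha-\sqrt\beta)^2$ and $I_r:=p(\sqrt{1-\theta}-\sqrt\theta)^2$. For an observation $e$, we put $I_e:=I_s$ if $e$ is a pair and $I_e:=I_r$ if it is an entry.
- A *site* is either a node $i$, with value $C(i)$, or a *bit* $(k,j)$, with value $u_k(j)$. Targets that differ at exactly one site are *neighbors*.
- Bold letters refer to sequences, whose index is suppressed. Implied constants depend only on $K$, the parameter sequence and the true target sequence.

## II. Problem Formulation

We use the formulation of [1].

**Definition 1** (valid parameters)**.** A sequence $\boldsymbol\Gamma$ of parameters $(\alpha,\beta,p,\theta,n,m)$ is *valid* if $n,m\to\infty$ and
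$$
\begin{gathered}
\log n=O(m),\qquad \log m=O(n),\qquad m\log m=O(n\log n),\\
n\alpha\to\infty,\qquad \alpha=O(\log n/n),\qquad \alpha>\beta=\Omega(\alpha),\\
p=\Theta\Big(\frac{\log n}{m}+\frac{\log m}{n}\Big),\qquad \theta=\Omega(1).
\end{gathered}
$$
As in [1, Sec. IV-C], $\theta\le 1/2$. Validity implies $m=O(n)$ and $p=\Theta(\log n/m)$.

**Definition 2** (topology)**.** Let $d(X,Y)$ be the minimum, over relabelings of the communities of $Y$, of
$$
\max\Big\{\frac{|\{i:C^X(i)\ne C^Y(i)\}|}{n},\ \max_k\frac{\|u_k^X-u_k^Y\|_0}{m}\Big\}.
$$
Target sequences carry the pseudo-metric $\boldsymbol d:=\limsup d$. This is within a factor $K$ of the distance in [1], so the open sets are the same.

**Definition 3** (valid targets)**.** A sequence $\boldsymbol X$ is *valid* if $c_k=\Omega(n)$ and $d_{k,l}=\Omega(m)$ for all $k\ne l$. The valid sequences form an open set $\Phi$. A *constraint space* is an open set $\Phi'\subset\Phi$.

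**Definition 4** (solvability)**.** The *worst-case error* of a sequence of estimators $\boldsymbol\psi$ on $\Phi'$ is
$$
\sup_{\boldsymbol X\in\Phi'}\ \limsup\ P_X(\psi\text{ is not a relabeling of }X).
$$
The space $\Phi'$ is *solvable* if this is $0$ for some $\boldsymbol\psi$, which may depend on $\boldsymbol\Gamma$.

**Remark 1.** Two more conditions are treated in [1] as part of validity (in its Remark 1 and after its Definition 1):
$$
\text{(A)}\quad nI_s=O(mI_r),\qquad\qquad \text{(B)}\quad p=o(1).
$$
Neither follows from Definition 1, so we name them wherever we use them. Condition (A) holds whenever $\theta$ stays away from $1/2$, and (B) holds whenever $m/\log n\to\infty$.

## III. Achievability and Information Limit

Whatever the target, each observation has one of only two laws. For laws $P,Q$ with a common support, call $-\log\sum_zP(z)^{1-t}Q(z)^t$ their *Chernoff function*. For a pair and for an entry, respectively, it is
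$$
\begin{aligned}
g(t)&:=-\log\big(\alpha^{1-t}\beta^t+(1-\alpha)^{1-t}(1-\beta)^t\big),\\
h(t)&:=-\log\big(1-p+p(1-\theta)^{1-t}\theta^t+p\,\theta^{1-t}(1-\theta)^t\big).
\end{aligned}
$$
Chernoff functions add over independent observations. Hence the Chernoff function of $P_X$ and $P_{X'}$, for a neighbor $X'$ of $X$, is
$$
f_{k,l}(t):=(c_k-1)\,g(t)+c_l\,g(1-t)+d_{k,l}\,h(t) \tag{1}
$$
if a node moves from community $k$ to $l$. It is $f_k(t):=c_k\,h(t)$ if a bit of $u_k$ is flipped. The maximum of this function on $[0,1]$ is the *Chernoff information* of the two targets.

**Definition 5.** Put
$$
\Delta^{k,l}:=\frac{\max_{[0,1]}f_{k,l}}{\log n},\qquad
\Delta^{k}:=\frac{\max_{[0,1]}f_k}{\log m},\qquad
\boldsymbol\Delta(\boldsymbol X):=\liminf\ \min_{k\ne l}\min\{\Delta^{k,l},\Delta^k\}.
$$

We need one estimate on these functions.

**Lemma 1.** *Let $\varphi$ be the Chernoff function of the two laws $P,Q$ of an observation $e$, in either order. Uniformly for $|t|\le2$,*
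$$
-\varphi''(t)=\Theta(I_e),\qquad \varphi(t)=t(1-t)\,\Theta(I_e). \tag{2}
$$

*Proof.* By validity, $\lambda:=\log(Q/P)$ is bounded. The number $-\varphi''(t)$ is the variance of $\lambda$ under the law proportional to $Pe^{t\lambda}$. This law is within constant factors of $P$, and $\exp$ is bi-Lipschitz on bounded sets. A variance is half the mean squared difference of two independent copies, so
$$
-\varphi''(t)\asymp \operatorname{Var}_P(e^\lambda)=\sum\frac{(Q-P)^2}{P}\asymp\sum(\sqrt P-\sqrt Q)^2 .
$$
The last sum is $2I_r$ for an entry. For a pair it is $I_s+(\sqrt{1-\beta}-\sqrt{1-\alpha})^2=(1+O(\alpha))I_s$. Finally, $\varphi(0)=\varphi(1)=0$, so the error formula for linear interpolation gives $\varphi(t)=-\frac12t(1-t)\varphi''(\xi)$ for some $|\xi|\le2$. ∎

In particular, for a valid target,
$$
f_{k,l}(t)=t(1-t)\,\Theta(nI_s+mI_r),\qquad f_k(t)=t(1-t)\,\Theta(nI_r). \tag{3}
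$$

**Theorem 1.** *Let $\boldsymbol\Gamma$ be valid and let $\Phi'$ be a constraint space.*

1. *If $\boldsymbol X$ is valid and $\boldsymbol\Delta(\boldsymbol X)>1$, then with probability $1-o(1)$ every maximizer of the likelihood over all targets is a relabeling of $X$.*
2. *If $\boldsymbol\Delta(\boldsymbol X)<1$ for some $\boldsymbol X\in\Phi'$, then every estimator has worst-case error $1$ on $\Phi'$.*
3. *Under* (A)*, $\Phi'$ is solvable if and only if $\Phi'\cap\{\boldsymbol\Delta<1\}=\emptyset$.*

*Proof.* **Achievability (⇐).** We begin with part 1. Fix $\epsilon>0$ such that eventually all $\Delta^{k,l}$ and $\Delta^k$ exceed $1+2\epsilon$.

For an observation $e$, let $P_e$ be its law under $X$ and $Q_e$ its other law. Let $\varphi_e$ be their Chernoff function, and let $\lambda_e$ be $\log(Q_e/P_e)$ evaluated at the observed value. Put $\chi_e(Y)=1$ if the target $Y$ gives $e$ the law $Q_e$, and $\chi_e(Y)=0$ otherwise. By independence, for any real numbers $\tau_e$,
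$$
\frac{P_Y}{P_X}=\exp\Big(\sum_e\chi_e(Y)\lambda_e\Big),\qquad
\mathbb E_X\exp\Big(\sum_e\tau_e\lambda_e\Big)=\exp\Big(-\sum_e\varphi_e(\tau_e)\Big). \tag{4}
$$

**Claim 1.** *With probability $1-o(1)$, every maximizer has a relabeling that misplaces only $O(n/\log n)$ nodes.*

Let $W(Y):=\sum_e\chi_e(Y)I_e$. By (4) and (2),
$$
P_X(P_Y\ge P_X)\le\mathbb E_X\sqrt{P_Y/P_X}=e^{-\Omega(W(Y))}.
$$
There are $K^n2^{Km}=e^{O(n)}$ targets. So, with probability $1-o(1)$, every maximizer $Y$ has $W(Y)=O(n)$. Fix such a $Y$.

Define the *profile* of community $k$ as the vector $r_k:=(\mathbf 1_{C_k},u_k)$. Let $\rho$ be the Hamming distance with weight $I_s$ on the first $n$ coordinates and weight $I_r$ on the last $m$. By (3) and $\Delta^{k,l}>1$, distinct true profiles are at distance $(c_k+c_l)I_s+d_{k,l}I_r=\Omega(\log n)$. Moreover,
$$
\sum_{i\in[n]}\rho\big(r^X_{C^X(i)},\,r^Y_{C^Y(i)}\big)\le2W(Y)=O(n), \tag{5}
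$$
since the sum counts each altered pair twice and each altered entry once.

Each true community has $\Omega(n)$ nodes, so one of its nodes contributes $O(1)$ to (5). Thus every true profile is within $O(1)$ of a profile of $Y$. These $K$ profiles of $Y$ are distinct, because the true ones are far apart. Relabel $Y$ so that $\rho(r_k^X,r_k^Y)=O(1)$ for all $k$. Each misplaced node now contributes $\Omega(\log n)$ to (5), which proves the claim.

**Claim 2.** *Let a fixed target $Y$ differ from $X$ at $a=O(n/\log n)$ nodes and at any number $b$ of bits. For large $n$, uniformly in $Y$,*
$$
P_X(Y\text{ is a maximizer})\le n^{-(1+\epsilon)a}\,m^{-(1+\epsilon)b}.
$$

Let $S$ be the set of these $a+b$ sites. For $v\in S$, let $X^{+v}$ be $X$ with the error at $v$ introduced, and let $Y^{-v}$ be $Y$ with that error corrected. Let $D_v$ be the Chernoff information of $X$ and $X^{+v}$, attained at $t_v\in[0,1]$. Thus $D_v=\sum_e\chi_e(X^{+v})\varphi_e(t_v)$.

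If $Y$ is a maximizer, then
$$
\prod_{v\in S}\Big(\frac{P_Y}{P_{Y^{-v}}}\Big)^{t_v}\ge1. \tag{6}
$$
By Markov's inequality and (4), this event has probability at most $\exp(-\sum_e\varphi_e(\tau_e))$, where
$$
\tau_e:=\sum_{v\in S}t_v\big(\chi_e(Y)-\chi_e(Y^{-v})\big).
$$

Call $e$ *shared* if it is a pair with both nodes in $S$, or an entry $(i,j)$ such that $S$ contains both $i$ and some bit $(k,j)$. There are at most $a^2$ shared pairs and $ab$ shared entries.

Suppose $e$ is not shared. As the sites of $S$ switch between their values in $X$ and $Y$, at most one of them can affect the law of $e$. Hence $\chi_e(Y)-\chi_e(Y^{-v})=\chi_e(X^{+v})$ for all $v\in S$, and this is nonzero for at most one $v$. Therefore
$$
\varphi_e(\tau_e)=\sum_{v\in S}\chi_e(X^{+v})\,\varphi_e(t_v). \tag{7}
$$

Suppose $e$ is shared. In any given target, only two sites can change the law of $e$ on their own: the two nodes of a pair, or the node $i$ and the bit $(C(i),j)$ of an entry. So $|\tau_e|\le2$, and the sum in (7) has at most two nonzero terms. By (2), both sides of (7) are $O(I_e)$ in absolute value.

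Summing over all $e$ gives
$$
\sum_e\varphi_e(\tau_e)\ \ge\ \sum_{v\in S}D_v-O(a^2I_s+abI_r)\ \ge\ \Big(1-O\Big(\frac an\Big)\Big)\sum_{v\in S}D_v,
$$
because $\sum_vD_v=\Omega(anI_s+bnI_r)$ by (3). Since $\sum_vD_v\ge(1+2\epsilon)(a\log n+b\log m)$ and $a/n=o(1)$, the claim follows.

The bounds of Claim 2, summed over $Y\ne X$, total at most
$$
(1+Kn^{-1-\epsilon})^n\,(1+m^{-1-\epsilon})^{Km}-1=o(1).
$$
A relabeling of a maximizer is a maximizer, so Claim 1 completes part 1. The next lemma then gives the "if" half of part 3.

**Lemma 2.** *Under* (A)*, if $\boldsymbol\Delta\ge1$ on a constraint space $\Phi'$, then $\boldsymbol\Delta>1$ on $\Phi'$.*

*Proof.* Suppose $\boldsymbol X\in\Phi'$ has $\boldsymbol\Delta(\boldsymbol X)=1$. Along a subsequence, one fixed term $\Delta^k$ or $\Delta^{k,l}$ tends to $1$. Take a small $\delta>0$.

In the first case, move $\lfloor\delta c_k\rfloor$ nodes out of community $k$. The term now tends to $1-\delta$.

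In the second case, change $u_k$ to agree with $u_l$ in $\lfloor\delta d_{k,l}\rfloor$ more coordinates. By (2), (3) and (A), we have $d_{k,l}h\ge\kappa f_{k,l}$ on $[0,1]$ for a constant $\kappa>0$. So the term drops to at most $1-\kappa\delta+o(1)$.

The new sequence has $\boldsymbol\Delta<1$ and is within $\delta$ of $\boldsymbol X$. For small $\delta$ it lies in $\Phi'$, a contradiction. ∎

**Converse (⇒).** It remains to prove part 2. Define the *overlap* $\omega(P,Q):=\sum\min(P,Q)$. The best test between two equally likely laws errs with probability $\omega/2$. Passing to marginals can only increase $\omega$.

**Lemma 3.** *Neighbors $X,X'$ with Chernoff information $D$ satisfy $\omega(P_X,P_{X'})\ge e^{-D-O(\sqrt D)}$.*

*Proof.* Their Chernoff function $f$ is concave and vanishes at $0$ and $1$. So $f(t)=D$ and $f'(t)=0$ for some $t\in(0,1)$. Consider the probability law $R:=e^DP_X^{1-t}P_{X'}^t$. Under $R$, the variable $L:=\log(P_{X'}/P_X)$ has mean $-f'(t)=0$. Its variance is $-f''(t)=O(f(1/2))=O(D)$, by (2). By Jensen's inequality,
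$$
\omega=e^{-D}\,\mathbb E_R\min\{e^{-tL},e^{(1-t)L}\}\ge e^{-D-\mathbb E_R|L|}\ge e^{-D-O(\sqrt D)}.\qquad∎
$$

Let $\boldsymbol X\in\Phi'$ have $\boldsymbol\Delta(\boldsymbol X)<1$. Work along a subsequence on which one fixed term $\Delta^{k,l}$ or $\Delta^k$ is at most $1-2\epsilon$, for some $\epsilon>0$. Put $N:=n$ in the first case and $N:=m$ in the second. Choose a set $T$ of $\lfloor N/\log^2N\rfloor$ sites. In the first case these are nodes of $C_k$, which may be switched to community $l$. In the second they are bits of $u_k$, which may be switched in sign.

By Lemma 3, the overlap $\omega$ for a single switch is eventually at least $N^{-1+\epsilon}$. Hence
$$
|T|\,\omega\to\infty. \tag{8}
$$
Draw the target $Y$ by switching each site of $T$ independently with probability $1/2$. Every community keeps a node outside $T$, so no two outcomes are relabelings of each other. A successful estimator must therefore determine every switch.

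The only observations that depend on two switches are the pairs inside $T$, in the first case. Generate them as follows. *Mark* each such pair with probability $\alpha-\beta$, independently of everything else. A marked pair is an edge exactly when its nodes share a community. An unmarked pair is an edge with probability $\beta/(1-\alpha+\beta)$, regardless of $Y$. The resulting edge probabilities are $\alpha$ and $\beta$, as required.

Give the estimator the marks and the values of all nodes in marked pairs. The expected number of these nodes is at most $|T|^2\alpha=o(|T|)$. So the set $T'\subset T$ of unrevealed sites has $|T'|\ge|T|/2$ with probability $1-o(1)$. In the second case nothing is revealed, and $T'=T$.

Condition on what was revealed. The switches in $T'$ are still independent and fair. Each controls its own block of observations:

- for a node, its entries and its pairs with nodes outside $T$;
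- for a bit $(k,j)$, the entries in $C_k\times\{j\}$.

The blocks are disjoint, and all other observations are independent of these switches and blocks. The estimator thus faces $|T'|$ independent binary tests. The two laws in each test are marginals of $P_X$ and $P_{X'}$, where $X'$ is the corresponding neighbor, so their overlap is at least $\omega$. By (8), the probability of success is at most
$$
o(1)+(1-\omega/2)^{|T|/2}=o(1).
$$

Given an estimator, choose at each index of the subsequence an outcome $Y$ with the smallest probability of success. Put $Y=X$ at the other indices. Then $\boldsymbol d(\boldsymbol X,\boldsymbol Y)=0$, so $\boldsymbol Y\in\Phi'$, and the error probability at $\boldsymbol Y$ has upper limit $1$. This proves part 2 and the theorem. ∎

### A. Intuitive explanation

If all other sites were known, a site would be misjudged with probability about $e^{-D}$, where $D$ is its Chernoff information. There are $n$ nodes and $Km$ bits, which explains the normalizations by $\log n$ and $\log m$.

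The usual union bound compares $P_Y$ with $P_X$, and so applies one exponent $t$ to all the errors of $Y$. When $c_k\ne c_l$, a move from $k$ to $l$ and a move from $l$ to $k$ call for different exponents. A swap contains both and forces the compromise $t=1/2$, which gives the quantity in [1]. Inequality (6) lets every error keep its own exponent.

## IV. Comparison with the Previous Threshold

The threshold in [1] is defined by
$$
\Lambda^{k,l}:=\frac{\frac{c_k+c_l}{2}I_s+d_{k,l}I_r}{\log n},\qquad
\Lambda^k:=\frac{c_kI_r}{\log m},\qquad
\boldsymbol\Lambda:=\liminf\ \min_{k\ne l}\min\{\Lambda^{k,l},\Lambda^k\}.
$$
Its Theorem 1 asserts that
$$
\Phi'\text{ is solvable}\iff\Phi'\cap\{\boldsymbol\Lambda<1\}=\emptyset. \tag{9}
$$

### A. What carries over

Call $\Phi'$ *closed under balancing* if, for every $\boldsymbol X\in\Phi'$ and $k\neq l$, one can move nodes between communities $k$ and $l$ to reach a sequence in $\Phi'$ with $c_k-c_l=o(n)$. For example, this holds for the space defined by a minimum size and a minimum distance,
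$$
\liminf\min_kc_k/n>c,\qquad \liminf\min_{k\ne l}d_{k,l}/m>d.
$$

**Corollary 1.** *Let $\boldsymbol\Gamma$ be valid and let $\Phi'$ be a constraint space.*

1. *The ML estimator recovers every valid $\boldsymbol X$ with $\boldsymbol\Lambda(\boldsymbol X)>1$. Under* (A)*, the implication $\Leftarrow$ in* (9) *holds.*
2. *Under* (B)*, $\Phi'$ is unsolvable if it contains a sequence with $\liminf\Lambda^k<1$ for some $k$, or with $\liminf\Lambda^{k,l}<1$ and $c_k-c_l=o(n)$ for some $k\ne l$.*
3. *Under* (A) *and* (B)*, the equivalence* (9) *holds whenever $\Phi'$ is closed under balancing.*

*Proof.* A Chernoff function takes the value $-\log\big(1-\frac12\sum(\sqrt P-\sqrt Q)^2\big)$ at $t=1/2$. The sums computed in Lemma 1 give
$$
g(1/2)\ge I_s/2,\qquad h(1/2)\ge I_r,
$$
and under (B) both are equalities up to a factor $1+o(1)$. Taking $t=1/2$ in Definition 5 shows that $\boldsymbol\Delta\ge\boldsymbol\Lambda$. Part 1 now follows from Theorem 1.

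A concave function symmetric about $1/2$ is largest there. Applied to $h$, this gives $\Delta^k=(1+o(1))\Lambda^k$ under (B). If $c_k-c_l=o(n)$, then $f_{k,l}$ is uniformly within $o(\log n)$ of the concave symmetric function
$$
\tfrac12(c_k+c_l)\big(g(t)+g(1-t)\big)+d_{k,l}h(t).
$$
So $\Delta^{k,l}=(1+o(1))\Lambda^{k,l}+o(1)$, and Theorem 1 gives part 2. Part 3 follows because balancing $k$ and $l$ leaves $\Lambda^{k,l}$ unchanged. ∎

### B. What does not

**Proposition 1.** *There are valid parameters satisfying* (A) *and* (B)*, and a solvable constraint space, that violate the implication $\Rightarrow$ in* (9)*.*

*Proof.* For a constant $\gamma>0$ to be chosen, take $K=2$ and
$$
m=\lfloor\sqrt n\rfloor,\qquad \beta=\frac{\gamma\log n}{n},\qquad \alpha=4\beta,\qquad p=\frac{\gamma\log n}{m},\qquad \theta=\frac15 .
$$
These parameters are valid. They have $I_s=\beta$ and $I_r=p/5$, so (A) and (B) hold. Let $\boldsymbol X$ have $c_0=\lfloor n/3\rfloor$ and $u_1=-u_0$. Then $\Lambda^k$ and $\Delta^k$ tend to infinity, and $\boldsymbol\Lambda(\boldsymbol X)=7\gamma/10$.

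Uniformly on $[0,1]$,
$$
g(t)=\beta\,(4-3t-4^{1-t})+O(\beta^2),\qquad h(t)=p\Big(1-\frac{4^t+4^{1-t}}5\Big)+O(p^2).
$$
By (1), $f_{0,1}(t)/\log n\to\gamma F(t)$ and $f_{1,0}(t)/\log n\to\gamma F(1-t)$ uniformly, where
$$
F(t):=3+t-\tfrac{8}{15}\,4^{1-t}-\tfrac{13}{15}\,4^t .
$$
Here $F(1/2)=7/10$ and $F'(1/2)=1-\frac23\log4>0$. Hence $M:=\max_{[0,1]}F>7/10$. Choose $1/M<\gamma<10/7$. Then
$$
\boldsymbol\Lambda(\boldsymbol X)<1<\gamma M=\boldsymbol\Delta(\boldsymbol X).
$$

For small $\delta$, the open ball of radius $\delta$ about $\boldsymbol X$ consists of valid sequences. On this ball $\Delta^k$ still tends to infinity, and by (1) and (2) the minimum of $\Delta^{0,1}$ and $\Delta^{1,0}$ changes by $O(\delta)$. A small enough ball therefore has $\boldsymbol\Delta>1$ throughout. It is solvable by Theorem 1, yet it contains $\boldsymbol X$. ∎

The converse outlined in [1] asserts that, when $\Lambda^{k,l}$ stays below $1$, some swap of two nodes increases the likelihood. In this example Theorem 1 shows that, with probability $1-o(1)$, no swap does.

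**Remark 2.** Condition (A) cannot be dropped from part 3 of Theorem 1, or from $\Leftarrow$ in (9). Take $K=2$, $m=\lfloor\sqrt n\rfloor$, $p=\log n/m$, $\theta=\frac12-n^{-1/8}$, $\alpha=4\beta$ and $n\beta/2=\log n-(\log n)^{2/3}$. Then $mI_r\to0$ and $nI_r/\log m\to\infty$, so $\boldsymbol\Delta\ge\boldsymbol\Lambda=1$ on all of $\Phi$. For $c_0=\lfloor n/2\rfloor$, moving a node has Chernoff information $\log n-(\log n)^{2/3}+o(1)$. Lemma 3 still yields (8), so the converse argument shows that $\Phi$ is unsolvable.

## V. Conclusion

The limit for joint recovery is set by the Chernoff information between neighboring targets. Achievability follows from a coarse union bound and the weighted product (6). The converse follows from a reduction to independent tests. The result contains the achievability half of the main theorem of [1], and corrects its converse for unequal community sizes. We have not considered computation. A natural next question is whether the efficient algorithm of [1] also succeeds in the region $\boldsymbol\Lambda\le1<\boldsymbol\Delta$.
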